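# Schedule-Free Polyak Steps Without a Neighborhood: Optimal Rates Under Any Gradient Moment Above Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Oikonomou et al. (2025) gave two Polyak step sizes for Schedule-Free SGD. One converges at the rate $GD/\sqrt t$ but needs each sampled loss at a minimizer. The other needs only lower bounds on these losses, but its analysis assumes bounded gradients and it reaches only a neighborhood of the optimum. We remove the neighborhood without using more information. Our method combines $O(\log t)$ capped Polyak sequences that share one loss and one gradient evaluation per iteration. If the stochastic gradients have a bounded moment of order $q>2$, its last iterate converges in expectation at an anytime $O(1/\sqrt t)$ rate. The bound has no logarithmic factor, and its leading constant can be made arbitrarily close to one. The neighborhood is replaced by $(G_q/\sqrt M)^{q/(q-2)}\hat\sigma^2/\sqrt t$, where $G_q$ is the moment bound, $M$ is the safeguard and $\hat\sigma^2$ is the mean error of the lower bounds. We prove that this term is optimal up to constants. For $q=2$, every method that keeps the oracle rate must have a neighborhood in its worst-case guarantee.

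## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\zeta[f_\zeta(x)]$$
with convex losses $f_\zeta:\mathbb R^d\to\mathbb R$. We write $\nabla f_\zeta$ for a measurable choice of subgradient. The function $f$ is finite and has a minimizer $x_\star$. Let $f^\star=f(x_\star)$ and $D=\|x_0-x_\star\|$.

Schedule-Free SGD (Defazio et al., 2024) uses averaging in place of a learning rate schedule. Starting from $z_1=x_0$, it draws independent samples $\zeta_t$, forms
$$x_t=\frac1t\sum_{k=1}^t z_k,\qquad y_t=(1-\beta)z_t+\beta x_t,\qquad g_t=\nabla f_{\zeta_t}(y_t),\tag{1}$$
and sets $z_{t+1}=z_t-\gamma_tg_t$.

Oikonomou, Buchholz, Pun, Gower and Loizou (2025) choose $\gamma_t$ by Polyak's principle. Their oracle rule SF-SPS$_+$ uses $f_{\zeta_t}(x_\star)$. Their safeguarded rule SF-SPS$_{\rm safe}$ uses only a lower bound $\ell_\zeta\le f_\zeta(x_\star)$ and a constant $M>0$. To compare guarantees, define
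$$G_q:=\sup_x\big\|\max\{\|\nabla f_\zeta(x)\|,\sqrt M\}\big\|_{L^q},\qquad \kappa_q:=G_q/\sqrt M,$$
$$\hat\sigma^2:=\mathbb E[f_\zeta(x_\star)-\ell_\zeta]\ \le\ \sigma^2:=\|f_\zeta(x_\star)-\ell_\zeta\|_{L^2}.$$
For $G$-Lipschitz losses, $G_2\le G_\infty\le\sqrt{\max\{G^2,M\}}$.

The safeguarded guarantee contains the non-vanishing term $\kappa_\infty\sigma^2$, and the method can indeed fail to converge. Take $f_\zeta(x)=|x-\zeta|$ with $\zeta\sim\mathrm{Bernoulli}(1/4)$, $\ell_\zeta=0$, $M=1$ and $\beta=0$. Then $z_{t+1}=\zeta_t$ and $f(x_t)-f^\star\to1/8$. Eliminating the neighborhood is one of the directions that Oikonomou et al. leave open. Known exactly convergent methods need extra assumptions or lose a factor that depends on the unknown $D$ (Appendix A).

**Table 1.** Bounds on $\mathbb E[f(x_t)-f^\star]$, with iterations indexed as in (1). In the last two rows, $\epsilon>0$ is arbitrary and a term of order $o(D/\sqrt t)$ is omitted.

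| Method | Input | Gradients | Bound |
|---|---|---|---|
| SF-SPS$_+$ | $f_\zeta(x_\star)$ | local second moment $G^2$ | $GD/\sqrt t$ |
| SF-SPS$_{\rm safe}$ | $\ell_\zeta$ | bounded | $G_\infty D/\sqrt t+\kappa_\infty\sigma^2$ |
| Zhang et al. (2022), with (1) | $G$, a guess $r$ of $D$ | bounded by $G$ | $O\big(G(r+D\sqrt{\log(2+D/r)})/\sqrt t\big)$ |
| **Theorem 3.1** | $\ell_\zeta$ | bounded | $(1+\epsilon)G_2D/\sqrt t+O(\kappa_\infty\hat\sigma^2/\sqrt t)$ |
| **Theorem 3.1** | $\ell_\zeta$ | moment $q>2$ | $(1+\epsilon)G_2D/\sqrt t+O(\kappa_q^{q/(q-2)}\hat\sigma^2/\sqrt t)$ |

### 1.1 Main Contributions

**Exact convergence from lower bounds.** We keep (1) and the oracle of SF-SPS$_{\rm safe}$, and change how $z_t$ is computed. For Lipschitz losses, the neighborhood $\kappa_\infty\sigma^2$ becomes $O(\kappa_\infty\hat\sigma^2/\sqrt t)$. The method is not given $D$, a gradient bound, $\hat\sigma^2$ or the horizon.

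**Heavy-tailed gradients.** The rate holds under any moment of order $q>2$, given a positive lower bound on $q-2$. Its leading term involves only the second moment.

**A matching lower bound.** The coefficient $\kappa_q^{q/(q-2)}$ is optimal, even for methods that see entire sample functions. At $q=2$ the neighborhood cannot be removed. Thus two moments is the exact threshold above which lower bounds can replace the oracle values.

## 2 A Cascade of Polyak Steps for Schedule-Free SGD

This section constructs the method. It has an accuracy parameter $\varepsilon\in\{1/4,1/8,\dots\}$ and an integer parameter $p\ge4$. Larger values of $p$ allow heavier tails.

### 2.1 Background: The Truncated Model

One oracle call determines the truncated model (Asi and Duchi, 2019)
$$\phi_t(z):=\big[f_{\zeta_t}(y_t)-\ell_{\zeta_t}+\langle g_t,z-y_t\rangle\big]_+ .$$
Put $m_t:=\max\{\|g_t\|,\sqrt M\}$ and $H_t:=(\sum_{k\le t}m_k^2)^{1/2}$. In this notation, SF-SPS$_{\rm safe}$ is $\gamma_t=\phi_t(z_t)/m_t^2$.

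Capping this step at $D/H_T$ would give the optimal rate at time $T$, but $D$ and $H_T$ are unknown. Since $\phi_t$ can be evaluated anywhere without another oracle call, we try many caps at once.

### 2.2 Capped Polyak Steps

Let $n=\varepsilon^{-1}\log_2(1/\varepsilon)$, so that $n+1\le\varepsilon^{-2}$. For $i\in\{0,\dots,n\}$, let $h_t^i$ be the smallest number of the form $2^{\varepsilon i}\varepsilon^k$, $k\in\mathbb Z$, that is at least $H_t$. Thus $H_t\le h_t^i<H_t/\varepsilon$.

A *copy* is a pair $(R,i)$ with radius $R\in2^{\mathbb Z}$. It keeps a point $u_t$ in the ball $B_R$ of radius $R$ around $x_0$. If $h^i_t>h^i_{t-1}$, it *resets* to $u_{t+1}=x_0$. Otherwise it takes a projected step of the SPS$_{\max}$ type (Loizou et al., 2021):
$$u_{t+1}=\Pi_{B_R}(u_t-\gamma_tg_t),\qquad \gamma_t=\min\Big\{\frac{\phi_t(u_t)}{m_t^2},\frac R{h_t^i}\Big\}.\tag{2}$$

A *pilot radius* $r_t$ decides which copies run. Set $r_1=0$ and $U_t=\sum_{k\le t}\phi_k(u_k^{(r_k,0)})$, where $u_k^{(0,0)}:=x_0$. Then let
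$$r_{t+1}=\min\big\{r\in\{0\}\cup2^{\mathbb Z}:\ r\ge r_t,\ U_t\le24\varepsilon^{-1}rH_t\big\}.\tag{3}$$
The copy $(R,i)$ is *active* in round $t$ if
$$b_t\le R\le\varepsilon^{-p-1}r_t,\qquad b_t:=\max_{k\le t}\frac{r_k}{5k}.\tag{4}$$
Both limits are nondecreasing, so the active rounds of a copy form an interval, which we call its *life*. For fixed $\varepsilon$ and $p$, only $O(\log t)$ copies are active.

### 2.3 Combining the Copies

Order the active copies lexicographically. Each one receives the output $v_t^-$ of its predecessor, and the first receives $x_0$. Using a scalar *score* $P_{t-1}$, it outputs
$$v_t=(1-\pi_t)v_t^-+\pi_tu_t,\qquad \pi_t=\Big(\frac{Q_t}{\varepsilon H_{t-1}}\Big)^p,\qquad Q_t=[P_{t-1}-\lambda_t]_+,\tag{5}$$
where $\lambda_t=\varepsilon^3\sqrt{M/t}$. The last output is $z_t$. If no copy is active, $z_t=x_0$.

The *class* of round $t$ is $\lfloor\log_2m_t\rfloor$. The first $p$ rounds of each class are *outliers*, and all other rounds are *regular*. After the oracle call, each active copy computes
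$$e_t=\frac{\phi_t(v_t^-)-\phi_t(u_t)}{2R},\qquad w_t=e_t\max\{e_t,-Q_t\}\,\mathbf 1\{t\text{ regular}\},\qquad N_t=\sqrt{N_{t-1}^2+w_t}.$$
Note that $w_t\ge0$. With the convention $0/0=0$, the new score is
$$P_t=\min\{[Q_t+\iota_t]_+,\varepsilon H_{t-1}\},\qquad \iota_t=\begin{cases}e_t-w_t/N_t,&t\text{ regular},\\-2m_t,&t\text{ an outlier}.\end{cases}\tag{6}$$

> **Algorithm 1: Schedule-Free Polyak cascade**
>
> **Input:** $x_0$, $\beta\in[0,1]$, $M>0$, $\varepsilon$, $p$. For $t=1,2,\dots$:
> 1. Find the active copies by (4). Start new ones with $u_t=x_0$ and $P_{t-1}=N_{t-1}=0$.
> 2. Compute $z_t$ by (5), and $x_t,y_t$ by (1).
> 3. Draw $\zeta_t$ and obtain $f_{\zeta_t}(y_t)$, $g_t$ and $\ell_{\zeta_t}$.
> 4. Update the scores by (6), the copies by a reset or (2), and the pilot radius by (3).

The lower bounds enter through $\phi_t\ge0$. A copy can never gain more than its predecessor's loss, so its normalized advantage $e_t$ is small on average when $R$ is large. This makes the cost of aggregation summable over radii. Excluding outliers gives $N_t$ higher moments than the gradients have, and the decrement $\lambda_t$ pays for the largest outliers in expectation.

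## 3 Convergence Analysis

We state the guarantee for Algorithm 1 and then the matching lower bound. Both are proved in Appendix B.

### 3.1 Convergence Without a Neighborhood

**Theorem 3.1.** *There are constants $c=c(p)$ and $C=C(p,\varepsilon)$ such that the following holds. Let every $f_\zeta$ be convex, let $\ell_\zeta\le f_\zeta(x_\star)$, and let $\hat\sigma^2<\infty$. Suppose $G_q<\infty$ for some $q\in[2+\frac4{p-3},\infty]$. Then, for every $\beta\in[0,1]$, $M>0$ and $t\ge1$, Algorithm 1 satisfies*
$$\mathbb E[f(x_t)-f^\star]\le(1+c\varepsilon)\frac{G_2D}{\sqrt t}+C\Big(\frac{G_q}{\sqrt M}\Big)^{\frac q{q-2}}\frac{\hat\sigma^2}{\sqrt t}+C\frac{G_qD}{t^{1-1/q}}.\tag{7}$$

Under the assumptions of the safeguarded theorem of Oikonomou et al., we may take $q=\infty$ and $p=4$. With $\bar G=\sqrt{\max\{G^2,M\}}$, this gives
$$\mathbb E[f(x_t)-f^\star]\le(1+c\varepsilon)\frac{\bar GD}{\sqrt t}+C\frac{\bar G}{\sqrt M}\frac{\hat\sigma^2}{\sqrt t}+C\frac{\bar GD}t .$$
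Their leading term is kept up to a factor arbitrarily close to one. Their neighborhood now decays as $1/\sqrt t$, and it involves the smaller measure $\hat\sigma^2$.

If the lower bounds are exact, Lemma B.3 confines all iterates to the ball of radius $5\varepsilon^{-p-1}D$ around $x_0$. The moment bound is then needed only on that ball.

### 3.2 Optimality and the Threshold at Two Moments

**Theorem 3.2.** *Let $A\ge1$, $B\ge0$, $\kappa\ge2$, $q\in[2,\infty]$ and $t\ge256A^2$. Consider any possibly randomized method that sees $t$ entire sample functions and returns $\hat x$. Suppose that*
$$\mathbb E[f(\hat x)-f^\star]\le\frac{A\sqrt M\,D+B\hat\sigma^2}{\sqrt t}$$
*on all one-dimensional problems with nonnegative convex losses, $\ell_\zeta=0$, $G_2\le2\sqrt M$ and $G_q\le\kappa\sqrt M$. Then*
$$B\ge\tfrac1{16}e^{-1024A^2}\min\big\{(\kappa/2)^{q/(q-2)},\sqrt t\big\}.$$
*For $q=2$, the minimum is read as $\sqrt t$.*

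For $q>2$ and $\sqrt t\ge\kappa^{q/(q-2)}$, the last term of (7) is at most $C\sqrt M D/\sqrt t$. Algorithm 1 then satisfies the hypothesis with $A=O(1)$ and $B=O(\kappa^{q/(q-2)})$. The two theorems therefore match up to constants that depend only on $q$.

For $q=2$, the term $B\hat\sigma^2/\sqrt t$ is at least a constant multiple of $\hat\sigma^2$. A second moment suffices for the oracle rule, but it does not suffice when only lower bounds are available.

## 4 Conclusion

When gradients have more than two moments, lower bounds on the losses give exact anytime convergence at the Polyak rate. We have also determined the optimal dependence on the error of these bounds.

The method stores $O(\log t)$ vectors. Its constant $C$ is large and has not been optimized, so (7) need not beat the earlier bound for small $t$. We have not tested the method numerically. It remains open whether constant memory suffices, and whether one algorithm can cover all $q>2$ at once.

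## References

- H. Asi, J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.
- Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.
- K. Chen, A. Cutkosky, F. Orabona. Implicit parameter-free online learning with truncated linear models. arXiv:2203.10327, 2022.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019a.
- A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019b.
- A. Cutkosky, Z. Mhammedi. Fully unconstrained online learning. arXiv:2405.20540, 2024.
- A. Defazio. ScheduleFree+: scaling learning-rate-free and schedule-free learning to large language models. arXiv:2605.19095, 2026.
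- A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled, A. Cutkosky. The road less scheduled. *NeurIPS*, 2024.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Mach. Learn.*, 2008.
- D. Foster, S. Kale, M. Mohri, K. Sridharan. Parameter-free online learning via model selection. *NeurIPS*, 2017.
- G. Garrigos, R. Gower, F. Schaipp. Function value learning: adaptive learning rates based on the Polyak stepsize and function splitting in ERM. Preprint, 2023.
- R. Gower et al. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. Preprint, 2025.
- X. Jiang, S. Stich. Adaptive SGD with Polyak stepsize and line-search. *NeurIPS*, 2023.
- M. Kapralov, R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.
- I. Kreisler, Y. Carmon, O. Hinder. Clipping the price of adaptivity at the tail. arXiv:2606.22669, 2026.
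- J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.
- N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD. *AISTATS*, 2021.
- D. Oikonomou, M. Buchholz, Y.-M. Pun, R. Gower, N. Loizou. Taking the road less scheduled with adaptive Polyak steps. arXiv:2511.07767, 2025.
- D. Oikonomou, N. Loizou. Safeguarded stochastic Polyak step sizes for non-smooth optimization. *ICML*, 2026. arXiv:2512.02342.
- F. Orabona, R. D'Orazio. New perspectives on the Polyak stepsize: surrogate functions and negative results. Preprint, 2025.
- F. Orabona, D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- A. Orvieto, S. Lacoste-Julien, N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes. *NeurIPS*, 2022.
- J. Zhang, A. Cutkosky. Parameter-free regret in high probability with heavy tails. *NeurIPS*, 2022.
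- J. Zhang, Q. Shi, Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search. arXiv:2609.36668, 2026.
- Z. Zhang, A. Cutkosky, I. Paschalidis. PDE-based optimal strategy for unconstrained online learning. *ICML*, 2022.

# Supplementary Material

Appendix A reviews earlier work and credits the ideas we borrow. Appendix B gives the proofs.

## A Related Work on Polyak Step Sizes and Adaptivity

Stochastic Polyak rules that use $f_\zeta(x_\star)$ converge exactly (Garrigos et al., 2023; Gower et al., 2025). With lower bounds alone, the standard guarantees contain a neighborhood (Loizou et al., 2021; Orabona and D'Orazio, 2025; Oikonomou and Loizou, 2026). Decreasing variants remove it, but their general convex rates assume bounded iterates (Orvieto et al., 2022; Jiang and Stich, 2023) or use smoothness and prescribed decay (Zhang, Shi and Gu, 2026). Defazio (2026) applies Schedule-Free Polyak steps to large language models.

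Parameter-free online methods converge exactly at the cost of a logarithmic factor (Orabona and Pál, 2016; Zhang et al., 2022). This includes versions for unknown Lipschitz constants (Cutkosky and Mhammedi, 2024), heavy tails (Zhang and Cutkosky, 2022) and truncated models (Chen et al., 2022). Carmon and Hinder (2024) show that, in expectation, some such factor is unavoidable for bounds that involve only $G$ and $D$. This is consistent with Theorem 3.1, which also involves $\hat\sigma^2$.

Lawrence et al. (2025) obtain optimal high-probability sample complexity, using an estimate of the Lipschitz constant and more access to each sample than one oracle call. Kreisler et al. (2026) drop that estimate for objectives with a model–loss structure, with logarithmic factors in the query complexity.

Several ingredients of our method have precedents. Aggregation over radii appears in Foster et al. (2017). Asymmetric two-expert rules, and chains of them, appear in Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). Second-order corrections go back to Cesa-Bianchi et al. (2007), and growing constraints to Cutkosky (2019b). Lemma B.1 is the averaging argument of Cutkosky (2019a), Defazio et al. (2024) and Oikonomou et al. (2025). Theorem 3.2 adapts the two-point constructions of Carmon and Hinder.

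## B Proofs of Convergence Guarantees

Throughout, $c$ depends only on $p$, and $C$ depends only on $p$ and $\varepsilon$. Both may change from line to line. Neither depends on $q$, so we assume $q<\infty$ and obtain $q=\infty$ as a limit. Put
$$\alpha=\frac q{q-2},\qquad \theta=\frac{q-2}{q-1}=\frac2{1+\alpha}.$$
The hypothesis on $q$ is equivalent to $p+1\ge2(1+\alpha)$. Let $s_t=f_{\zeta_t}(x_\star)-\ell_{\zeta_t}\ge0$, and define
$$L_t=\sum_{k\le t}s_k,\qquad K_t=\sum_{k\le t}\frac{s_k}{H_k},\qquad K_t'=\sum_{k\le t}\frac{s_k}{kH_k},$$
$$\Gamma_t=\max_{k\le t}m_k,\qquad S_t=\Big(\sum_{k\le t,\ k\text{ regular}}m_k^q\Big)^{1/q}.$$
Each of $\Gamma_t$, $S_t$ and $\sqrt{Mt}$ is at most $H_t$. The function $\phi_t$ is convex, nonnegative and $m_t$-Lipschitz, and $\phi_t(x_\star)\le s_t$.

### B.1 Auxiliary Lemmas

**Lemma B.1 (Averaging).** *We have* $T\,\mathbb E[f(x_T)-f^\star]\le\mathbb E\sum_{t\le T}(\phi_t(z_t)-s_t)$.

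*Proof.* Let $\bar g_t\in\partial f(y_t)$ be the mean of $g_t$ given the past, and let $\mu=1-\beta+\beta/t\in[1/t,1]$. Then
$$y_t=(1-\mu)x_{t-1}+\mu z_t,\qquad x_t=x_{t-1}+\frac{y_t-x_{t-1}}{t\mu}.$$
Apply convexity, and then the subgradient inequality to $f(x_{t-1})$:
$$tf(x_t)-(t-1)f(x_{t-1})\le\tfrac1\mu f(y_t)-\big(\tfrac1\mu-1\big)f(x_{t-1})\le f(y_t)+\langle\bar g_t,z_t-y_t\rangle .$$
The right side minus $f^\star$ is at most the conditional mean of $\phi_t(z_t)-s_t$. Sum over $t$ and take expectations. ∎

**Lemma B.2 (One copy).** *Let $R\ge D$, let $I$ be an interval in the life of $(R,i)$ that ends at $t$, and put $h=h_t^i$. Then*
$$\sum_{k\in I}(\phi_k(u_k)-s_k)\le6Rh\le6\varepsilon^{-1}RH_t.\tag{8}$$
*If $I$ starts at the first round of the life, then also*
$$\sum_{k\in I}(\phi_k(u_k)-s_k)\le\frac{D^2h}{2R}+\frac{RH_t^2}{2h}+6\varepsilon Rh+2R\Gamma_t.\tag{9}$$

*Proof.* Consider a round without a reset, with cap $\eta=R/h_k^i$. We claim that
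$$2\eta(\phi_k(u_k)-s_k)\le\|u_k-x_\star\|^2-\|u_{k+1}-x_\star\|^2+\eta^2m_k^2.\tag{10}$$
If $\phi_k(u_k)=0$, then $u_{k+1}=u_k$ and the claim holds. Otherwise $g_k$ is a subgradient of $\phi_k$ at $u_k$. Since $x_\star\in B_R$, expanding the square gives (10) with $\gamma_k$ in place of $\eta$. If $\gamma_k<\eta$, then $\phi_k(u_k)=\gamma_km_k^2$. In that case we add
$$2(\eta-\gamma_k)(\phi_k(u_k)-s_k)\le2(\eta-\gamma_k)\gamma_km_k^2$$
and use $2\eta\gamma_k-\gamma_k^2\le\eta^2$.

Split $I$ into maximal blocks on which $h_k^i$ has a constant value $h'$. Only the first round of a block can be a reset, and it contributes at most $2Rm_k\le2Rh'$. By (10), the other rounds contribute at most $2Rh'+Rh'/2$. Successive values of $h'$ grow by a factor of at least $1/\varepsilon\ge4$. The total is therefore at most $4.5Rh/(1-\varepsilon)\le6Rh$.

For (9), the blocks before the last contribute at most $6\varepsilon Rh$. In the last block the copy starts from $x_0$, possibly after one reset round that costs at most $2R\Gamma_t$. Sum (10) over the remaining rounds. ∎

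**Lemma B.3 (Radii).** *We have $r_{t+1}\le5D+K_t$ and $b_t\le D+K_t'$. The radii of all copies that have been active by round $t$ sum to at most $C(D+K_{t-1})$.*

*Proof.* For the first claim it suffices to treat the case $r_{t+1}>r_t$. Then (3) gives $U_t>12\varepsilon^{-1}r_{t+1}H_t$.

Let $l\le t$ be the last round with $r_l\le D$. By (3), $U_{l-1}\le24\varepsilon^{-1}DH_t$. Round $l$ adds at most $s_l+2DH_t$. Group the later rounds by their pilot radius, which lies in $(D,r_{t+1}/2]$, and apply (8). This gives
$$U_t\le(24\varepsilon^{-1}+2)DH_t+L_t+6\varepsilon^{-1}r_{t+1}H_t.$$
Hence $r_{t+1}\le5D+L_t/H_t\le5D+K_t$. The other claims follow from (4), the bound $K_k/k\le K'_t$ for $k\le t$, and a geometric sum. ∎

**Lemma B.4 (Outliers).** *For any $\vartheta>0$, the outliers with $m_k\le\vartheta$ satisfy $\sum m_k\le4p\vartheta$. Moreover, for $k\le t$,*
$$\mathbb E[s_kS_t^\alpha]\le\hat\sigma^2(2G_qt^{1/q})^\alpha.\tag{11}$$

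*Proof.* The first claim is a geometric sum over classes.

Delete any set of at most $p$ rounds from $\{1,\dots,t\}$. Each class retains at least as many rounds as it has regular ones, and values within a class differ by a factor less than 2. So the remaining $m_l^q$ sum to at least $(S_t/2)^q$. Applying this $p$ times gives
$$(S_t/2)^{pq}\le\sum m_{l_1}^q\cdots m_{l_p}^q,$$
where the sum runs over ordered tuples of distinct indices in $\{1,\dots,t\}\setminus\{k\}$.

Given the past, $m_l^q$ has mean at most $G_q^q$ and $s_k$ has mean $\hat\sigma^2$. The indices are distinct, so the tower property yields
$$\mathbb E[s_kS_t^{pq}]\le\hat\sigma^2(2G_qt^{1/q})^{pq}.$$
Since $\alpha\le pq$, Hölder's inequality for the measure $s_k\,d\mathbb P$ gives (11). ∎

**Lemma B.5 (One link of the cascade).** *Consider a copy of radius $R$ whose life starts at $a$. Let $I$ be an interval in its life that ends at $t$, and set*
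$$\Omega_t=\sum_{k=a}^t\frac{N_k^{p+1}-N_{k-1}^{p+1}}{H_k^p},\qquad o_k=m_k\mathbf 1\{k\text{ is an outlier and }Q_k<4pm_k\}.$$
*Then:*

(a) *Both $\sum_I(\phi_k(v_k)-\phi_k(v_k^-))$ and $\sum_I(\phi_k(v_k)-\phi_k(u_k))$ are at most $c\varepsilon^{-p}RH_t$.*

(b) $\sum_I(\phi_k(v_k)-\phi_k(u_k))\le10\varepsilon RH_t+CR(\Omega_t+\Gamma_t)$.

(c) $\sum_{k=a}^t(\phi_k(v_k)-\phi_k(v_k^-))\le CR\Omega_t+2R\sum_{k=a}^t\pi_k(o_k-\lambda_k)$.

(d) *$N_t\le H_t$, and $N_t^{1+\alpha}\le S_t^\alpha\big(2H_t+R^{-1}\sum_{k=a}^{t-1}\phi_k(v_k^-)\big)$.*

*Proof.* All weights lie in $[0,1]$, so $v_k^-,u_k\in B_R$ and $|e_k|\le m_k$. It follows that $N_t\le H_t$ and $\Omega_t\le(p+1)H_t$. Convexity gives
$$\phi_k(v_k)\le\phi_k(v_k^-)-2R\pi_ke_k=\phi_k(u_k)+2R(1-\pi_k)e_k.\tag{12}$$

*A scalar inequality.* Let $Q\ge0$, $w=e\max\{e,-Q\}$ and $N\ge\sqrt w$. We claim that
$$\frac{[Q+e-w/N]_+^{p+1}-Q^{p+1}}{p+1}\le Q^pe+cN^{p-1}w.\tag{13}$$
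The case $e=0$ is trivial. If $e<-Q$, the left side is nonpositive. Also $N\ge Q$, so $N^{p-1}w\ge Q^p|e|$ and (13) holds.

In the remaining case, $w=e^2$ and $0<|e|\le N$. The increment $e-e^2/N$ is at most $N$, and its absolute value is at most $2|e|$. Taylor's theorem bounds the left side of (13) by
$$Q^pe+e^2\big(2p(Q+N)^{p-1}-Q^p/N\big).$$
The bracket is at most $N^{p-1}\sup_{u\ge0}\{2p(1+u)^{p-1}-u^p\}$, which proves the claim.

*A potential inequality.* Define
$$\psi_k(x)=\frac{[x]_+^{p+1}}{(p+1)(\varepsilon H_{k-1})^p},\qquad \Psi_k=\psi_k(P_k),\qquad \nu_k=[Q_k+\iota_k-\varepsilon H_{k-1}]_+,$$
with $\Psi_{a-1}=0$. Convexity and the monotonicity of $H$ give
$$\psi_k(Q_k)+\lambda_k\pi_k\le\psi_k(P_{k-1})\le\Psi_{k-1}.$$
Since $\psi_k'\ge1$ beyond $\varepsilon H_{k-1}$, we also have $\Psi_k+\nu_k\le\psi_k(Q_k+\iota_k)$.

A regular round has an earlier round in its class, so $H_k\le3H_{k-1}$. In such a round we use (13) and $N_k^{p-1}w_k\le N_k^{p+1}-N_{k-1}^{p+1}$.

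In an outlier round, $\psi_k(Q_k-2m_k)\le\psi_k(Q_k)$. If $Q_k\ge4pm_k$, the decrease is at least
$$2m_k\pi_k\big(1-\tfrac1{2p}\big)^p\ge m_k\pi_k\ge-\pi_ke_k.$$
If $Q_k<4pm_k$, then $e_k+o_k\ge0$. So in every round,
$$\Psi_k-\Psi_{k-1}+\nu_k\le\pi_ke_k+\pi_k(o_k-\lambda_k)+c\varepsilon^{-p}(\Omega_k-\Omega_{k-1}).\tag{14}$$

*Parts (a)–(c).* Summing (14) from $a$ and using (12) proves (c). Summing over $I$ proves the first half of (a), because $0\le\Psi_k\le P_k\le\varepsilon H_t$ and $\sum o_k\le4p\Gamma_t$.

Next, (5) and (6) imply
$$e_k\le P_k-P_{k-1}+\nu_k+\lambda_k+(e_k-\iota_k).$$
We have $\sum_I\lambda_k\le2\varepsilon H_t$. Since $w_k/N_k\le2(N_k-N_{k-1})$, we also have $\sum_I(e_k-\iota_k)\le2N_t+12p\Gamma_t$. Combining with (14) cancels $\nu_k$ and gives
$$\sum_I(1-\pi_k)e_k\le3\varepsilon H_t+2N_t+16p\Gamma_t+c\varepsilon^{-p}\Omega_t.$$
With (12), this proves the second half of (a). It also proves (b), because $\Omega_t\ge N_t^{p+1}/H_t^p$ implies $N_t\le\varepsilon H_t+\varepsilon^{-p}\Omega_t$.

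*Part (d).* Let $\hat e_k=\max\{e_k,-Q_k\}$ in regular rounds and $\hat e_k=0$ otherwise. Then $0\le P_k\le P_{k-1}+\hat e_k$, so $\sum_{k=a}^t\hat e_k\ge0$. Since $\phi_k(u_k)\ge0$, it follows that
$$\sum_{k=a}^t|\hat e_k|\le2\sum_{k=a}^t[e_k]_+\le2H_t+\frac1R\sum_{k=a}^{t-1}\phi_k(v_k^-).$$
Finally, $w_k\le|\hat e_k|^\theta m_k^{2-\theta}$ and $(2-\theta)/(1-\theta)=q$. Hölder's inequality over the regular rounds gives $N_t^2\le(\sum|\hat e_k|)^\theta S_t^{2-\theta}$. Raise both sides to the power $1/\theta$. ∎

### B.2 Proof of Theorem 3.1 (Upper Bound)

Fix $T$, and let $\mathcal T=\{\lfloor T/2^l\rfloor:0\le l\le\log_2T\}$. The intervals $(t/2,t]$ with $t\in\mathcal T$ cover $\{1,\dots,T\}$, and $\sum_{t\in\mathcal T}\sqrt t\le4\sqrt T$. Define
$$\Lambda_t=\sum_{k\le t}s_k\sqrt{t/k},\qquad \xi_t=\sqrt{Mt/2},\qquad Y_t=(S_t/\xi_t)^\alpha,\qquad\omega_t=\kappa_q^\alpha/\sqrt t .$$
Both $L_t$ and $\sqrt{Mt}\,K_t$ are at most $\Lambda_t$. Define also
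$$\vartheta_k=(G_q^q/\lambda_k)^{1/(q-1)},\qquad Z_k=2\big(m_k\mathbf 1\{m_k>\vartheta_k\}-\lambda_k\big)\sum_{j\text{ active at }k}R_j\pi_k^j ,$$
where $R_j$ is the radius of copy $j$.

Let $\bar D=\max\{D,b_T\}\le D+K_T'$. In Steps 1–5 we prove the pathwise inequality
$$\sum_{t\le T}(\phi_t(z_t)-s_t)\le(1+c\varepsilon)\bar DH_T+C\bar D\Gamma_T+CDS_T+C\sum_{t\in\mathcal T}\Lambda_t(Y_t+\omega_t)+\sum_{k\le T}Z_k.\tag{15}$$
If $\bar D=0$, no copy is active up to time $T$ and $z_t=x_\star$, so (15) holds. Otherwise let $\rho$ be the power of two in $[\bar D,2\bar D)$.

**Step 1: a reference sequence.** Let $\tau\le T$ be the last round with $r_\tau<\varepsilon^{p+1}\rho$. Up to time $T$, radius $\rho$ is active exactly after round $\tau$. Put $\rho_t=r_t$ for $t\le\tau$ and $\rho_t=\rho$ for $t>\tau$.

The reference copy $j_t=(\rho_t,0)$ is nondecreasing in $t$. It is active unless $r_t=0$, in which case we set $v_t^{j_t}=z_t=x_0$.

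For $t\le\tau$, group the rounds by their pilot radius and apply Lemma B.5(a):
$$\sum_{k\le t}\phi_k(v_k^{j_k})\le U_t+c\varepsilon^{-p}r_tH_t.\tag{16}$$
By (3) and Lipschitz continuity, $U_\tau\le24\varepsilon^{-1}r_\tau H_\tau+s_\tau+2\rho m_\tau$. Hence
$$\sum_{k\le\tau}(\phi_k(v_k^{j_k})-s_k)\le c\varepsilon\rho H_\tau+2\rho\Gamma_\tau.\tag{17}$$
Moreover, for every $t\le T$,
$$\sum_{k<t}\phi_k(v_k^{j_k})\le L_t+C\rho_tH_t.\tag{18}$$
For $t\le\tau$, this follows from (16) and (3) at time $t-1$. For $t>\tau$, combine (17) with (8) and Lemma B.5(a) for the copy $(\rho,0)$.

**Step 2: copies above the reference.** Call $j$ *upper* at round $t\le T$ if it is active and $j>j_t$. Because $j_t$ is nondecreasing, these rounds form an initial segment $[a_j,t_j]$ of its life, possibly empty.

Let $j$ be upper at $t$, and let $k\in[a_j,t-1]$. By telescoping, the loss of the input of $j$ at round $k$ equals $\phi_k(v_k^{j_k})$ plus the increments $\phi_k(v_k)-\phi_k(v_k^-)$ of the upper copies $j'<j$. Each $j'$ contributes on an interval of rounds, and these copies have total radius at most $2(n+1)R_j$.

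By (18), Lemma B.5(a) and $\rho_t\le R_j$, the input of $j$ has total loss at most $L_t+CR_jH_t$ over $[a_j,t-1]$. Lemma B.5(d) now gives
$$(N_t^j)^{1+\alpha}\le CS_t^\alpha(L_t/R_j+H_t).\tag{19}$$

**Step 3: summing over radii.** For each copy that is ever upper, put $\Omega^j=\Omega^j_{t_j}$. For $\xi\ge H_1$, let
$$k(\xi)=\max\{k\le T:H_k\le\xi\},\qquad \chi(\xi)=(S_{k(\xi)}/\xi)^\alpha\le1.$$
Let $N^j(\xi)=N^j_{\min\{k(\xi),t_j\}}$, taken to be zero if $k(\xi)<a_j$. Since $H^{-p}=p\int_H^\infty\xi^{-p-1}d\xi$,
$$\Omega^j=p\int_{H_1}^\infty\big(N^j(\xi)/\xi\big)^{p+1}d\xi .$$
We have $N^j(\xi)\le\xi$ and $p+1\ge2(1+\alpha)$. By (19), the integrand is therefore at most
$$C\min\Big\{1,\frac{\chi(\xi)L_{k(\xi)}}{R_j\xi}\Big\}^2+C\chi(\xi)^2,$$
and it vanishes unless $j$ has been active by round $k(\xi)$. For every $b\ge0$ we have $\sum_{R\in2^{\mathbb Z}}R\min\{1,b/R\}^2\le4b$. Together with Lemma B.3, this yields
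$$\sum_jR_j\Omega^j\le C\int_{H_1}^\infty\Big(\frac{\chi(\xi)L_{k(\xi)}}\xi+(D+K_{k(\xi)})\chi(\xi)^2\Big)d\xi .$$

Since $\chi(\xi)\le\min\{1,S_T/\xi\}$, the part proportional to $D$ integrates to at most $2DS_T$.

If $k(\xi)\in(t/2,t]$, then $\xi\ge\xi_t$, and hence $\chi(\xi)\le\min\{1,Y_t\xi_t/\xi\}$. On this set the other two parts integrate to at most $L_tY_t+2K_tY_t\xi_t$. Thus
$$\sum_jR_j\Omega^j\le CDS_T+C\sum_{t\in\mathcal T}\Lambda_tY_t.\tag{20}$$

**Step 4: the well-tuned copy.** Let $h$ be the element of $2^{\varepsilon\mathbb Z}$ in $[\rho H_T/\bar D,\,2^\varepsilon\rho H_T/\bar D)$. Then $H_T\le h<3H_T<H_T/\varepsilon$, so $h=h_T^i$ for some $i\in\{1,\dots,n\}$. Put $j^*=(\rho,i)$.

If $\tau<T$, this copy starts at round $\tau+1$ and is upper through round $T$. By (9) and Lemma B.5(b),
$$\sum_{\tau<t\le T}(\phi_t(v_t^{j^*})-s_t)\le(1+c\varepsilon)\bar DH_T+C\bar D\Gamma_T+C\rho\,\Omega^{j^*}.\tag{21}$$
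If $\tau=T$, the sum is empty and this step is not needed.

**Step 5: the rest of the cascade.** Call an active copy *counted* at round $t$ if it comes after $j_t$ (for $t\le\tau$) or after $j^*$ (for $t>\tau$). The left side of (15) is the sum of the left sides of (17) and (21) and the increments of all counted copies.

The counted rounds of a copy form an initial segment of its upper rounds. By Lemma B.5(c), these increments sum to at most
$$C\sum_jR_j\Omega^j+2\sum_{k\le T}\ \sum_{j\text{ counted at }k}R_j\pi_k^j(o_k^j-\lambda_k).\tag{22}$$
We split
$$o_k^j-\lambda_k\le\big(m_k\mathbf 1\{m_k>\vartheta_k\}-\lambda_k\big)+o_k^j\mathbf 1\{m_k\le\vartheta_k\}.$$
Active copies that are not counted have total radius at most $2\varepsilon^{-2}\rho$. So the first part contributes at most
$$\sum_kZ_k+4\varepsilon^{-2}\rho\sum_k\lambda_k\le\sum_kZ_k+8\varepsilon\rho H_T.\tag{23}$$

For the second part, note that $\vartheta_t$ is increasing and $\vartheta_t\le\varepsilon^{-3}\sqrt{Mt}\,\omega_t^\theta$. A nonzero term with $k\in(t/2,t]$ has $k\ge2$ and $Q_k^j<4p\vartheta_t$. Since $H_{k-1}\ge\sqrt{Mt}/2$, it satisfies $\pi_k^j\le C\min\{1,\omega_t^\theta\}^p$.

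By Lemma B.4, the corresponding values of $m_k$ sum to at most $4p\vartheta_t$ on this interval, and to at most $4p\Gamma_T$ overall. By Lemma B.3, the active radii at round $k$ sum to at most $C(D+K_k)$. Hence the second part contributes at most
$$CD\Gamma_T+C\sum_{t\in\mathcal T}K_t\sqrt{Mt}\,\omega_t^\theta\min\{1,\omega_t^\theta\}^p\le CD\Gamma_T+C\sum_{t\in\mathcal T}\Lambda_t\omega_t,\tag{24}$$
where we used $\theta\le1\le(p+1)\theta$. Combining (17) and (20)–(24) proves (15).

**Step 6: expectations.** The sum $\sum_jR_j\pi_k^j$ in $Z_k$ runs over all active copies, so it is determined before round $k$. It is integrable by Lemma B.3. The conditional mean of $m_k\mathbf 1\{m_k>\vartheta_k\}$ is at most $G_q^q\vartheta_k^{1-q}=\lambda_k$. Thus $\mathbb EZ_k\le0$.

Jensen's inequality gives $\mathbb EH_T\le G_2\sqrt T$, and bounds both $\mathbb E\Gamma_T$ and $\mathbb ES_T$ by $G_qT^{1/q}$.

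Next, $H_T/H_k\le1+\big(\sum_{k<l\le T}m_l^2/(Mk)\big)^{1/2}$. Given the first $k$ samples, the right side has mean at most $2\kappa_q\sqrt{T/k}$. Therefore
$$\mathbb E[K_T'H_T]\le2\kappa_q\hat\sigma^2\sqrt T\sum_kk^{-3/2}\le6\kappa_q^\alpha\hat\sigma^2\sqrt T.$$

Finally, (11) and the identity $\alpha(\frac12-\frac1q)=\frac12$ give $\mathbb E[s_kY_t]\le C\hat\sigma^2\omega_t$. Hence
$$\mathbb E[\Lambda_t(Y_t+\omega_t)]\le C\kappa_q^\alpha\hat\sigma^2\sqrt t .$$
Using $\bar D\le D+K_T'$ and $\Gamma_T\le H_T$, the expectation of the right side of (15) is at most
$$(1+c\varepsilon)G_2D\sqrt T+CG_qDT^{1/q}+C\kappa_q^\alpha\hat\sigma^2\sqrt T.$$
Lemma B.1 completes the proof. ∎

### B.3 Proof of Theorem 3.2 (Lower Bound)

By scaling the losses and translating, assume $M=1$ and $x_0=0$. Put
$$W=\min\Big\{(\kappa/2)^{q/(q-2)},\frac{\sqrt t}{16A}\Big\}\ge1,\qquad \eta=\frac{8A}{\sqrt t},\qquad \mu_\pm=\frac{1\pm\eta W}{1+W^2},$$
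omitting the first entry of the minimum when $q=2$. Note that $\eta W\le1/2$. It suffices to show that $B\ge Ae^{-1024A^2}W$, so we may assume $B\le W$.

In problem $\pm$, the loss is $W|x|$ with probability $\mu_\pm$ and $|x-1|/W$ otherwise. Both problems are admissible, because $G_2\le2$ and $G_q\le2W^{1-2/q}\le\kappa$. Since $\mu_\pm W-(1-\mu_\pm)/W=\pm\eta$, we have:

- In problem $+$: $x_\star=0$, $D=0$, $\hat\sigma^2\le1/W$ and $f(x)-f^\star\ge\eta|x|$.
- In problem $-$: $x_\star=1$, $D=1$, $\hat\sigma^2\le1/W$ and $f(x)-f^\star\ge\eta|x-1|$.

On problem $-$, the assumed guarantee gives $\eta\,\mathbb E_-|\hat x-1|\le2A/\sqrt t=\eta/4$. By Markov's inequality, the event $E=\{\hat x\ge1/2\}$ has $\mathbb P_-(E)\ge1/2$.

Since $1/(1+W^2)\le\mu_+\le3/4$, the $\chi^2$-divergence of one sample from problem $-$ relative to problem $+$ is
$$\frac{(\mu_+-\mu_-)^2}{\mu_+(1-\mu_+)}\le16\eta^2 .$$
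By independence and the Cauchy–Schwarz inequality, $\mathbb P_-(E)^2\le(1+16\eta^2)^t\,\mathbb P_+(E)$. Thus $\mathbb P_+(E)\ge\frac14e^{-1024A^2}$. The guarantee on problem $+$ now gives
$$\frac B{W\sqrt t}\ge\frac\eta2\,\mathbb P_+(E)\ge\frac{Ae^{-1024A^2}}{\sqrt t},$$
which is the required bound. ∎
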